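# Auditing Recommendations: Optimal Regret for Linear Bandits with Many Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

A new recommendation service can often see what other services recommend to a user, without knowing which of these hints are any good. Cutkosky, Dann, Das and Zhang (2022) studied this problem for stochastic linear bandits on the $d$-dimensional unit ball. They obtained regret $\tilde O(m^{2/3}\sqrt T)$ against the best of $m$ hints while keeping the worst-case regret at $\tilde O(d\sqrt T)$. The optimal dependence on $m$ was left open.

We show that the optimal rate is $\tilde\Theta(\sqrt{\min\{m,d\}\,T})$. This follows from a more general result. Suppose that source $j$ recommends a subspace of dimension $k_j$, and that we want regret $B_j$ against it. Up to logarithmic factors, sublinear targets can be met for all subspaces of these dimensions if and only if $B_j\ge k_j\sqrt T$ for all $j$ and $\min_i B_i\ge\sum_j k_jT/B_j$. Black-box model selection requires $k_j^2$ in this sum. Our algorithm splits the reward parameter into a part that is already explained and an idiosyncratic remainder, and it learns the remainder only when doing so pays for itself. We also construct convex arm sets arbitrarily close to the ball on which even a perfect hint is useless.

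## 1 Introduction

A service that meets a user for the first time knows little about that user, while other services may know a great deal. Durvasula, Wang and Kominers [1] proposed that the newcomer, or *target*, build on the recommendations of an existing *source*. They decompose the target's reward parameter into a systematic component, which the source explains, and a low-dimensional idiosyncratic component, which must be learned. An explore-then-refine algorithm then pays mainly for the second component.

We study a different problem, in which there are many sources and none can be trusted. As a running example, take a new podcast service. A user shares recommendations from a music service, a news reader and a dozen other applications, and each suggests a podcast profile. One of these profiles might be nearly ideal, or all might be useless. The service wants to do almost as well as the best suggestion. It also wants to keep the guarantee it would have by ignoring them all.

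Cutkosky, Dann, Das and Zhang [2] formalized this problem for linear bandits on the unit ball. They showed that one hint can be used for free, and they gave a bound of $\tilde O(m^{2/3}\sqrt T)$ for $m$ hints. That bound has no matching lower bound, and it gives no improvement over ignoring the hints once $m\ge d^{3/2}$. We know of no later improvement. We prove three results.

- **The optimal rate for many hints.** Subject to worst-case regret $R$, the optimal regret against the best of $m\ge2$ hints is $\tilde\Theta(\sqrt{\min\{m,d\}T}+dT/R)$. Polynomially many hints can therefore be followed at cost $\tilde O(\sqrt{dT})$, while the worst-case regret stays at $\tilde O(d\sqrt T)$.
- **The whole frontier.** We allow each source to recommend a subspace and to have its own regret target. We characterize the attainable targets up to one logarithmic factor.
- **The role of the arm set.** Hints remain useful on bodies whose curvature is bounded above and below. They can fail on convex bodies arbitrarily close to the ball, where a perfect hint costs $\Omega(d^2T/R)$.

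The upper bounds rest on a difference between two costs. Learning an idiosyncratic component of dimension $k$ takes a number of rounds proportional to $k^2$. Checking whether it is large takes a number proportional to $k$. We call this check an *audit*. We schedule the audits so that the cost of learning from an expensive source is always repaid by the resulting improvement over the cheaper sources.

Section 2 gives the model and discusses earlier work. Section 3 treats the ball, Section 4 treats other arm sets, and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Framework

Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$, and let $P_V$ be the orthogonal projector onto a subspace $V$. The horizon $T$ is known. In round $t$, the agent chooses an arm $x_t\in\mathbb B$ and observes
$$X_t=\langle x_t,\theta\rangle+\eta_t .$$
The parameter $\theta\in\mathbb B$ is unknown. The $\eta_t$ are i.i.d., mean zero and $1$-subgaussian. Our lower bounds use standard Gaussian noise. The letters $c,C$, with or without subscripts, denote positive universal constants.

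Before play begins, the agent receives *sources* $H_1,\dots,H_J\subseteq\mathbb B$. Each is of one of two kinds.

- A *subspace source* is $\mathbb B\cap V$ for a nonzero subspace $V$. Its only *atom* is $V$.
- A *list source* is a finite nonempty set of nonzero arms, called *hints*. Its atoms are the lines through its hints.

In our example, a hint is a particular podcast profile, and a subspace is a set of features that some other service considers relevant.

Let $k_j=\dim\operatorname{span}H_j$. Let $p_j$ be the dimension of the atoms of source $j$, so that $p_j=k_j$ for a subspace and $p_j=1$ for a list. With $M$ the total number of atoms, put
$$L=\lceil\log(3MT^2)\rceil .$$

The regret against source $j$ is
$$R_j(\theta)=T\max_{h\in H_j}\langle h,\theta\rangle-\mathbb E\sum_{t=1}^T\langle x_t,\theta\rangle .$$
The *full regret* is the regret against the entire arm set. We assume no relationship between $\theta$ and the sources. Our baseline is the following result, which our proofs do not use.

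**Theorem 1 (Baseline, from [2]).** *Suppose $\|\theta\|=\Theta(1)$. Given $m$ hints, an agent can attain, with high probability, regret $\tilde O(m^{2/3}\sqrt T)$ against the best hint and full regret $\tilde O(d\sqrt T)$.*

### 2.2 Related Work

**Hints and transfer.** The closest work is [2]. For one hint, it shows that the product of hint regret and full regret is $\tilde\Theta(dT)$ on the Pareto frontier. We take two devices from it: estimating the scale of the rewards first, and estimating a norm by repeatedly playing a few fixed random directions. Its algorithm for many hints perturbs each hint separately, whereas we audit every source against one evolving estimate. Maiti, Xu and Jamieson [8] study norm estimation on the ball for pure exploration. Our systematic–idiosyncratic decomposition resembles, and takes its terminology from, that of [1], where one source is linearly related to the target across a population of users. Offline-to-online bandits [9] use logged rewards as side information, which our agent does not have.

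**Regret frontiers.** For multi-armed bandits, Lattimore [3] showed that, up to constants, targets $B_i$ for the individual arms are attainable exactly when $B_i\ge\min\{T,\sum_{j\ne i}T/B_j\}$. Theorems 2 and 5 give a linear-bandit counterpart, in which a subspace counts as many times as its dimension.

**Model selection.** One could run a separate learner for each source and combine them [4, 5]. For learners with regret $\tilde O(k_j\sqrt T)$, the condition in [5] takes the form $B_i\gtrsim\sum_{j\ne i}k_j^2T/B_j$. Zhu and Nowak [6] prove a tradeoff for finite linear arm sets that is linear in the dimension. Marinov and Zimmert [7] treat general contextual policy classes. We show that the square can be removed on the ball but not on general convex arm sets.

**Techniques.** Our refinement step is a noisy version of relaxed greedy approximation [10]. Separating exploration from greedy play on curved arm sets goes back to [11]. The proof of Theorem 8 uses the Gaussian mixture argument of Kakade and Ng [12].

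## 3 One Target, Many Sources, the Unit Ball

We first identify the targets that no agent can meet. We then meet all the others, up to a logarithmic factor.

**Limits on the targets.** An agent that follows only a subspace of dimension $k$ already incurs regret of order $k\sqrt T$. Following several sources adds a further cost, which every source must bear.

**Theorem 2 (Necessary Conditions).** *Let $k_1,\dots,k_J\ge1$, let $d\ge\sum_jk_j$, and let $0<B_j\le c_0T$. There are subspace sources of dimensions $k_1,\dots,k_J$ with the following property. If an agent has $R_j(\theta)\le B_j$ for all $j$ and all $\theta\in\mathbb B$, then*
$$B_j\ge c\,k_j\sqrt T\quad\text{for all }j,\qquad\qquad\min_iB_i\ge c\sum_j\frac{k_jT}{B_j}.$$

**Decomposing the parameter.** Our agent maintains a vector $z$ that summarizes what it has taken from the sources so far. We measure its quality by
$$F(z)=\|\theta\|^2-\|\theta-z\|^2 .$$
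Given an atom $V$, let $W=V+\operatorname{span}(z)$ and write
$$P_W\theta=\underbrace{z}_{\text{systematic}}+\underbrace{(P_W\theta-z)}_{\text{idiosyncratic}},\qquad\qquad G_V(z)=\|P_W\theta-z\|^2 .$$
The idiosyncratic component lies in a known space of dimension at most $\dim V+1$. Its squared length is exactly the gain in $F$ from learning it. Write $\bar z=z/\|z\|$, with $\bar 0=0$.

**Lemma 3.** *The following statements hold.*

*(a) $G_V(z)\ge\|P_V\theta\|^2-F(z)$.*

*(b) For $z'\in W$, we have $F(z')-F(z)=G_V(z)-\|P_W\theta-z'\|^2$.*

*(c) If $F(z)\ge0$, then $\langle\bar z,\theta\rangle\ge\sqrt{F(z)}$.*

**Auditing and refining.** Fix $\beta=1/256$. The agent explores through two procedures. Both play arms only in opposite pairs $q,-q$, so their mean rewards sum to zero.

**Lemma 4.** *Let $z$ and $s\in(0,1]$ be determined by the past. There are two such procedures with the properties below. The bounds on the number of rounds always hold, and each accuracy guarantee holds with conditional probability at least $1-T^{-2}$.*

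*(a) $\mathrm{Audit}(j,z,s)$ uses at most $C_0k_jL/s$ rounds and flags some atoms of source $j$. Every atom with $G_V(z)\ge s/2$ is flagged, and every flagged atom has $G_V(z)\ge2\beta s$.*

*(b) For an atom $V$ of source $j$, $\mathrm{Refine}(V,z,s)$ uses at most $C_0p_j(p_j+L)/s$ rounds. It returns $z'\in W$ with $\|P_W\theta-z'\|^2\le\beta s$.*

The algorithm receives a tolerance $\epsilon_j$ for each source, which is an integer power of two. Sources with equal tolerance form a *tier*. Let $\epsilon_{\min}=\min_j\epsilon_j$.

> **Algorithm 1 (Audit, then Refine).** Set $z=0$.
>
> 1. **Find the scale.** For $r=1,\frac12,\frac14,\dots$, while $r\ge\epsilon_{\min}$, run $\mathrm{Audit}(j,0,r^2)$ for every $j$ with $\epsilon_j\le r$. Stop at the first $r$ at which an atom is flagged, and keep this $r$. If no atom is ever flagged, go to Phase 3.
> 2. **Refine.** Visit the tiers with tolerance $\epsilon\le r$ in increasing order of $\epsilon$. In each tier, set $s=1$ and repeat the following pass while $s\ge\beta\epsilon r$:
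>    - Run $\mathrm{Audit}(j,z,s)$ for every source $j$ in the tier.
>    - If any atoms are flagged, choose one of them, $V$, and set $z\leftarrow\mathrm{Refine}(V,z,s)$.
>    - Set $s\leftarrow(1-\beta)s$.
> 3. **Commit.** Play $\bar z$ in all remaining rounds.

The order of the tiers matters. When a tier ends, $z$ is almost as good as each of its sources. A refinement in a later tier may take far more rounds than those sources can tolerate. However, it then lifts $z$ *above* those sources, and the surplus earned in Phase 3 covers the delay. Phase 1 makes no refinements, because no such surplus is guaranteed at that point.

**Theorem 5 (Regret Frontier).** *Given any sources and any numbers $B_j\ge p_j\sqrt T$, there are tolerances for which Algorithm 1 satisfies*
$$R_i(\theta)\le C\Big(B_i+L\sum_j\frac{k_jT}{B_j}\Big)\qquad\text{for all }i\text{ and all }\theta\in\mathbb B .$$
*With probability at least $1-1/T$, the same bounds hold without the expectation in $R_i$.*

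Thus the conditions of Theorem 2 are sufficient up to a factor $O(L)$. For example, the regret against the best of $J$ subspaces of dimension $k$ is $O((k+\sqrt{JkL})\sqrt T)$, compared with $\tilde O(k\sqrt{JT})$ from black-box combination. The algorithm needs only elementary linear algebra and runs in polynomial time.

Taking one source to be the list of hints and another to be the whole ball settles the problem from [2].

**Corollary 6 (Many Hints).** *Let $m,d\ge2$, $k=\min\{m,d\}$ and $L=\lceil\log(3(m+1)T^2)\rceil$. Suppose $R\ge C(d+L)\sqrt T$.*

*(a) For every list of $m$ hints, there is an agent that, for all $\theta\in\mathbb B$, has full regret at most $R$ and regret against the list at most*
$$C\big(\sqrt{kLT}+L\,dT/R\big).$$

*(b) If also $R\le T/100$, there is a list of at most $m$ hints with the following property. Every agent whose full regret is at most $R$ for all $\theta\in\mathbb B$ has regret at least*
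$$c\big(\sqrt{kT}+dT/R\big)$$
*at some $\theta$ for which one of the hints is optimal.*

At the smallest allowed $R$, the regret against the best hint is $O((\sqrt{kL}+L)\sqrt T)$. The $\sqrt{kT}$ term in (b) applies even to agents with no guarantee on their full regret. Up to logarithms, our podcast service therefore loses nothing by insuring itself against all of its hints being wrong.

## 4 One Target, Other Arm Sets

We now let the arm set be a convex body $K\subseteq\mathbb B$, and write $\Delta(x)=\max_{y\in K}\langle y-x,\theta\rangle$.

**Round bodies.** For $\rho\in(0,1]$, call $K$ *$\rho$-round* if, for each unit vector $\nu$, a maximizer $x(\nu)$ of $\langle\nu,\cdot\rangle$ over $K$ satisfies
$$x(\nu)+\rho(\mathbb B-\nu)\ \subseteq\ K\ \subseteq\ x(\nu)+\rho^{-1}(\mathbb B-\nu).$$
The outer inclusion makes the maximizer unique, so every boundary point has the form $x(\nu)$. On these bodies, our guarantee holds in multiplicative form.

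**Corollary 7.** *Let $K$ be $\rho$-round, let $h_1,\dots,h_m$ be boundary points, and define $k,L$ as in Corollary 6. There is an agent whose full regret, for every $\theta\in\mathbb B$, is at most*
$$C\rho^{-2}\min\Big\{(d+L)\sqrt T,\ \ T\min_i\Delta(h_i)+(\sqrt{kL}+L)\sqrt T\Big\}.$$

**Bodies close to the ball.** Closeness to the ball cannot replace curvature, even when there is only one hint.

**Theorem 8.** *For every sufficiently large $d$ and every $\omega\in(0,1/2]$, there are a convex body $K$ with $(1-\omega)\mathbb B\subseteq K\subseteq\mathbb B$ and a hint $h\in K$ with the following property. Suppose that $d\sqrt T\le R\le\omega T/384$, and that an agent has full regret at most $R$ on $K$ for all $\theta\in\mathbb B$. Then its regret is at least $c\,d^2T/R$ at some $\theta\in\mathbb B$ for which $h$ is optimal.*

On this body, an agent with worst-case regret $\tilde O(d\sqrt T)$ suffers $\tilde\Omega(d\sqrt T)$ on some instance with a perfect hint. The bound exceeds the lower bound for the ball in [2] by a factor of $d$. Up to logarithms, it matches the tradeoff given by black-box combination [5].

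The construction replaces a small cap of the ball by $h$ and a random half of a spherical code. An audit can still tell that the idiosyncratic component is large. However, the component is profitable only if it points to a codeword that was kept, and deciding this costs about as much as learning it.

## 5 Conclusion

We determined, up to a logarithmic factor, the cost of following many untrusted recommendations in a linear bandit on the ball. Each source charges the others only for being audited, and this charge is linear in its dimension. On general convex arm sets, the quadratic charge of black-box methods is unavoidable.

Our constants are not optimized, and the algorithm assumes a known horizon and sources that are fixed in advance. We leave open whether the logarithm can be removed, and whether the same frontier holds when the sources revise their recommendations during play.

## A Deferred Proofs

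### A.1 Proof of Theorem 2

Suppose $\|\theta\|\ge1/2$ and let $x^*=\theta/\|\theta\|$. Every $x\in\mathbb B$ satisfies
$$\langle x^*-x,\theta\rangle=\|\theta\|(1-\langle x^*,x\rangle)\ge\tfrac14\|x^*-x\|^2. \tag{1}$$
Fix a unit vector $e_0$. Let $\mathbb P_0$ and $\mathbb E_0$ refer to the parameter $\theta_0=e_0/2$.

**Lemma 9.** *Let $e\perp e_0$ be a unit vector, and let $0<\tau\le\sqrt3/2$. If the full regret at $\theta_1=\theta_0+\tau e$ is at most $T\tau^2/64$, then*
$$\mathbb E_0\sum_t\langle x_t,e\rangle^2\ge\min\{T\tau^2/16,\ \tau^{-2}\}.$$

*Proof.* Let $Z=\sum_t\langle x_t,e\rangle^2$ and $A=\{Z\le T\tau^2/4\}$. Since $1/2\le\|\theta_1\|\le1$, the optimal arm at $\theta_1$ has $\langle x^*,e\rangle\ge\tau$. On $A$, the triangle inequality in $\mathbb R^T$ gives $\sum_t\langle x^*-x_t,e\rangle^2\ge T\tau^2/4$. By (1), the gaps then sum to at least $T\tau^2/16$. Hence $\mathbb P_1(A)\le1/4$, where $\mathbb P_1$ is the law under $\theta_1$.

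If $\mathbb P_0(A)\le3/4$, then $\mathbb E_0Z\ge T\tau^2/16$. Otherwise, the two laws have total variation distance at least $1/2$. Pinsker's inequality and the chain rule then give
$$\tfrac12\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\tfrac12\tau^2\,\mathbb E_0Z .\qquad\square$$

Assume that $B_1$ is the smallest target. Choose orthonormal vectors $e_{j,l}\perp e_0$ for $j\ge2$ and $l\le k_j$. Put $\tau_j^2=64B_j/T$, which is at most $3/4$ if $c_0\le1/100$. Let $V_1$ be any $k_1$-dimensional subspace containing $e_0$, and let
$$V_j=\operatorname{span}\{\theta_0+\tau_je_{j,l}:l\le k_j\}\qquad(j\ge2).$$
Whenever $\theta\in V_j$, the regret $R_j(\theta)$ is the full regret.

The minimax regret on a $k$-dimensional unit ball, over $\|\theta\|\le1$, is at least $c_1\min\{k\sqrt T,T\}$. This is [13, Theorem 24.2], applied in dimension $\min\{k,\lceil\sqrt T\rceil\}$. It applies to parameters $\theta\in V_j$, since projecting the arms onto $V_j$ does not change the rewards. Taking $c_0<c_1$, we obtain $B_j\ge c_1k_j\sqrt T$.

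Now apply Lemma 9 to every $e_{j,l}$, and use (1) at $\theta_0$:
$$B_1\ge R_1(\theta_0)\ge\frac14\sum_{j\ge2}k_j\min\Big\{4B_j,\frac{T}{64B_j}\Big\}\ge c\sum_{j\ge2}\frac{k_jT}{B_j}.$$
The last step uses $B_j^2\ge c_1^2T$. The remaining term satisfies $k_1T/B_1\le B_1/c_1^2$, which completes the proof. $\square$

### A.2 Proof of Lemma 3

For $y\in W$, Pythagoras' theorem gives $F(y)=\|P_W\theta\|^2-\|P_W\theta-y\|^2$. Taking $y=z$ and using $V\subseteq W$ proves (a). Subtracting the identities for $z'$ and $z$ proves (b).

For (c), assume $z\ne0$ and let $a=\langle\bar z,\theta\rangle$. Then $F(z)=2a\|z\|-\|z\|^2\le a^2$, and $F(z)\ge0$ forces $a>0$. $\square$

### A.3 Proof of Lemma 4

We condition on the past. To *probe* a unit vector $q$ with $n$ repetitions, play $q$ and $-q$ each $n$ times, and take half the difference of the two average rewards. The result is $\langle q,\theta\rangle$ plus a subgaussian error with variance proxy $1/(2n)$. The errors of distinct probes are independent.

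We use the following inequality from [14]. Suppose $\mathbb E e^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, and let $P$ be an orthogonal projector of rank $w$. Then $\|P\xi\|^2\le\sigma^2(w+2\sqrt{wL}+2L)$ with probability at least $1-e^{-L}$. For a vector $\xi$ of probe errors, this gives
$$\|P\xi\|^2\le2(w+L)/n\qquad\text{with probability at least }1-e^{-L}. \tag{2}$$

*Refinement.* Probe an orthonormal basis of $W$ with $n=\lceil512(p_j+1+L)/s\rceil$. Let $z'\in W$ have the results as its coordinates. Since $\dim W\le p_j+1$, inequality (2) gives the required accuracy. The procedure uses at most $2(p_j+1)n$ rounds.

*Audits.* For each atom $V$, we construct a statistic $g_V$ that satisfies
$$\tfrac12\sqrt{G_V(z)}-\tfrac1{16}\sqrt s\ \le\ g_V\ \le\ 2\sqrt{G_V(z)}+\tfrac1{16}\sqrt s. \tag{3}$$
We flag $V$ if $g_V\ge\sqrt s/4$. Under (3), every atom with $G_V(z)\ge s/2$ is flagged, because $\frac1{2\sqrt2}-\frac1{16}>\frac14$. Every flagged atom has $G_V(z)\ge(3/32)^2s\ge2\beta s$.

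For a list source, let $U=\operatorname{span}(H_j\cup\{z\})$. Probe an orthonormal basis of $U$ with $n=\lceil512(2+L)/s\rceil$ to obtain an estimate $\hat\theta$ of $P_U\theta$. This uses at most $2(k_j+1)n$ rounds. For each atom, $W$ is a subspace of $U$ of dimension at most two. Set $g_V=\|P_W\hat\theta-z\|$. By (2), we have $|g_V-\sqrt{G_V(z)}|\le\sqrt s/16$ for all atoms, except with probability $Me^{-L}\le T^{-2}$.

For a subspace source, let $w=\dim W\le k_j+1$ and $v=P_W\theta-z$. Draw $\ell=\lceil C_1L\rceil\ge L$ independent uniform unit vectors $q_1,\dots,q_\ell$ in $W$. Probe each with $n=\lceil1024w/s\rceil$ and subtract $\langle q_i,z\rangle$. This gives $y_i=\langle q_i,v\rangle+\xi_i$ and uses $2\ell n$ rounds. Set $g_V=\sqrt{w/\ell}\,\|y\|$.

If $v\ne0$, the variables $\sqrt w\langle q_i,v\rangle/\|v\|$ have unit variance and universally bounded subgaussian norm [15, Theorem 3.4.6]. For $C_1$ large, Bernstein's inequality for their squares gives
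$$\tfrac14\|v\|^2\le\frac w\ell\sum_i\langle q_i,v\rangle^2\le4\|v\|^2,$$
except with probability $2e^{-L}$. This is trivial if $v=0$. By (2), we also have $(w/\ell)\|\xi\|^2\le4w/n\le s/256$, except with probability $e^{-L}$. The triangle inequality yields (3), and $3e^{-L}\le T^{-2}$.

Since $s\le1$ and $L\ge1$, all three round counts have the stated form. $\square$

### A.4 Proof of Theorem 5

**Tolerances.** Put $\gamma=\beta^4/(70C_0)$ and $A=L\sum_jk_jT/B_j$. Let $\epsilon_j$ be the least integer power of two that is at least $(B_j+A)/(\sqrt\gamma\,T)$. Then
$$p_j^2\le\gamma\epsilon_j^2T,\qquad\qquad L\sum_j\frac{k_j}{\epsilon_j}\le\sqrt\gamma A\le\gamma\epsilon_{\min}T. \tag{4}$$
Since $p_j\le k_j$, these imply
$$p_j(p_j+L)\le2\gamma\epsilon_j^2T. \tag{5}$$

Let $\mu_j$ be the maximum of $\|P_V\theta\|$ over the atoms of source $j$. Then $\max_{h\in H_j}\langle h,\theta\rangle\le\mu_j\le1$. We will show that, with probability at least $1-1/T$,
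$$T\mu_i-\sum_t\langle x_t,\theta\rangle\le\epsilon_iT\qquad\text{for all }i. \tag{6}$$
This suffices, because $\epsilon_iT\le2(B_i+A)/\sqrt\gamma$ and the failure event adds at most $2\le2B_i$ to the expectation. If $\epsilon_{\min}>1$, the agent always plays $0$ and (6) is immediate. We therefore assume $\epsilon_{\min}\le1$.

**Length of exploration.** Let $r$ be the last scale visited in Phase 1, and let $N$ be the total length of Phases 1 and 2. Let $\bar\epsilon$ be the largest tolerance of a tier in which a refinement occurs, with $\bar\epsilon=\epsilon_{\min}$ if there is none. Thus $\epsilon_{\min}\le\bar\epsilon\le r$.

By (4), the audits at scale $r'$ in Phase 1 use at most
$$C_0L\sum_{j:\,\epsilon_j\le r'}\frac{k_j}{r'^2}\le\frac{C_0\gamma\epsilon_{\min}T}{r'}$$
rounds. Phase 1 therefore uses at most $2C_0\gamma\epsilon_{\min}T/r$ rounds.

In tier $\epsilon$, the values of $s$ decrease by the factor $1-\beta$ and stay at least $\beta\epsilon r$. Hence $\sum_s1/s\le1/(\beta^2\epsilon r)$. By (4), all the audits in Phase 2 together use at most $C_0\beta^{-2}\gamma\epsilon_{\min}T/r$ rounds.

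Each pass makes at most one refinement. By (5), the refinements in tier $\epsilon$ use at most $2C_0\beta^{-2}\gamma\epsilon T/r$ rounds. Summing over the powers of two $\epsilon\le\bar\epsilon$ and adding the audits gives
$$\frac NT\le7C_0\beta^{-2}\gamma\,\frac{\bar\epsilon}r=\frac{\beta^2\bar\epsilon}{10\,r}\le\frac12. \tag{7}$$

This bound holds whatever the procedures return. In particular, they are called at most $T$ times. With probability at least $1-1/T$, all calls meet the guarantees of Lemma 4. We work on this event from now on.

**Consequences of Phase 1.** Note that $G_V(0)=\|P_V\theta\|^2$. A source that is audited at scale $r'$ without a flag therefore has $\mu_j\le r'$.

If nothing is flagged in Phase 1, then $\mu_i\le\epsilon_i$ for all $i$. The total mean reward is zero, so (6) holds.

Otherwise, call source $i$ *active* if $\epsilon_i\le r$. We record three facts.

- An inactive source has $\mu_i\le\epsilon_i$. Indeed, either $\epsilon_i>1$, or the source was audited without a flag at scale $\epsilon_i$.
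- An active source has $\mu_i\le2r$. Indeed, either $r=1$, or the source was audited without a flag at scale $2r$.
- Some active source $j^*$ has $\mu_{j^*}^2\ge2\beta r^2$, because one of its atoms was flagged.

**Progress in Phase 2.** By Lemmas 3(b) and 4, a refinement at level $s$ increases $F(z)$ by at least $\beta s$. Thus $F(z)$ never decreases from its initial value $0$.

We claim that, each time the loop condition of a tier is tested, every source $j$ in that tier satisfies
$$F(z)\ge\mu_j^2-s .$$
This holds when $s=1$. If a pass makes a refinement, then $F(z)$ grows by at least $\beta s$, so the claim holds for $(1-\beta)s$. If the pass flags nothing, then Lemma 3(a) gives $\mu_j^2-F(z)<s/2\le(1-\beta)s$. The claim follows by induction.

Hence, when the tier of an active source $i$ ends,
$$F(z)\ge\mu_i^2-\beta\epsilon_ir. \tag{8}$$
Let $F_*$ be the final value of $F(z)$. Applying (8) to $j^*$ gives
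$$F_*\ge\beta r^2=(r/16)^2. \tag{9}$$

We next show that every active source $i$ satisfies
$$F_*\ge\mu_i^2+\beta^2\bar\epsilon r-2\beta\epsilon_ir. \tag{10}$$
If $\bar\epsilon\le\epsilon_i$, this follows directly from (8). If $\bar\epsilon>\epsilon_i$, then a refinement with $s\ge\beta\bar\epsilon r$ takes place after the tier of $i$ has ended. It adds at least $\beta^2\bar\epsilon r$ to the bound (8), so (10) holds again.

**Total reward.** The first $N$ rounds have total mean reward zero. By Lemma 3(c),
$$\frac1T\sum_t\langle x_t,\theta\rangle\ge v:=(1-N/T)\sqrt{F_*}.$$
By (7) and (9), we have $v\ge r/32>0$. This proves (6) for inactive sources.

For an active source, $\mu_i^2+\beta^2\bar\epsilon r\le5r^2$. Combining (7) and (10),
$$
\begin{aligned}
v^2&\ge(1-2N/T)F_*\\
&\ge\mu_i^2+\beta^2\bar\epsilon r-\frac{2N}{T}\cdot5r^2-2\beta\epsilon_ir\\
&\ge\mu_i^2-2\beta\epsilon_ir .
\end{aligned}
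$$
In the last step, the gain from the most expensive refinement cancels the entire cost of exploration. If $\mu_i>v$, we conclude that
$$\mu_i-v\le\frac{\mu_i^2-v^2}{v}\le64\beta\epsilon_i\le\epsilon_i .$$
This proves (6). $\square$

### A.5 Proof of Corollary 6

(a) Let $C_2$ be the constant in Theorem 5. Use two sources: the list, with target $\sqrt{kLT}$, and $\mathbb B$, with target $R/(2C_2)\ge d\sqrt T$. The list spans at most $k$ dimensions, so
$$L\sum_j\frac{k_jT}{B_j}\le\sqrt{kLT}+\frac{2C_2LdT}{R}\le2(d+L)\sqrt T .$$
The first inequality gives the stated regret against the list. The second shows that the full regret is at most $R/2+2C_2(d+L)\sqrt T$, which is at most $R$ when $C\ge4C_2$.

(b) Let $e_0,\dots,e_{d-1}$ be an orthonormal basis, and put $\tau^2=\sqrt{(k-1)/T}$. The assumptions on $R$ give $k\le d\le\sqrt T/100$, so $\tau^2\le3/4$. Take as hints the optimal arms for $\theta_0=e_0/2$ and for $\theta_l=\theta_0+\tau e_l$, where $1\le l<k$.

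Either the regret at some $\theta_l$ exceeds $T\tau^2/64=\sqrt{(k-1)T}/64$, or Lemma 9 applies to every such $l$. In the second case, (1) shows that the regret at $\theta_0$ is at least
$$\frac{k-1}4\min\{T\tau^2/16,\tau^{-2}\}\ge\frac{\sqrt{(k-1)T}}{64}.$$

Next, the guarantee on the full regret lets us apply Lemma 9 with $\tau^2=64R/T$ to each of $e_1,\dots,e_{d-1}$. The regret at $\theta_0$ is therefore at least
$$\frac{d-1}4\min\Big\{4R,\frac T{64R}\Big\}=\frac{(d-1)T}{256R}.$$
The larger of the two lower bounds is at least their average. $\square$

### A.6 Proof of Corollary 7

Let $g(\nu)=\|\theta\|-\langle\nu,\theta\rangle$. Maximizing $\langle\cdot,\theta\rangle$ over the three sets in the definition of roundness gives
$$\rho\,g(\nu)\le\Delta(x(\nu))\le\rho^{-1}g(\nu). \tag{11}$$
Write $h_i=x(\nu_i)$, and choose $b$ with $b+\rho\mathbb B\subseteq K$.

Simulate the agent of Corollary 6(a) with hints $\nu_i$ and the smallest allowed $R$. When it probes $\pm q$, play $b\pm\rho q$. When it commits to a unit vector $\nu$, play $x(\nu)$. If it commits to $0$, play $b$. Probes use only differences of rewards, so the simulated agent behaves exactly as it would on $\mathbb B$ with parameter $\rho\theta$.

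A pair of probing rounds has average gap $\Delta(b)\le2\|\theta\|$ on $K$, against $\rho\|\theta\|$ in the simulation. The same comparison holds for a round that plays $b$. A round that plays $x(\nu)$ has gap at most $\rho^{-1}g(\nu)$, against $\rho g(\nu)$ in the simulation. Hence the true regret is at most $2\rho^{-2}$ times the simulated full regret.

The simulated full regret is at most $C(d+L)\sqrt T$. For each $i$, it is also at most $T\rho g(\nu_i)+C(\sqrt{kL}+L)\sqrt T$. Finally, $\rho g(\nu_i)\le\Delta(h_i)$ by (11). $\square$

### A.7 Proof of Theorem 8

We first construct a colored code whose colors are balanced on every region defined by a quadratic inequality.

**Lemma 10.** *For sufficiently large $d$, there are a set $\mathcal C$ of $n\ge1$ unit vectors in $\mathbb R^{d-1}$ and a coloring $\chi:\mathcal C\to\{\pm1\}$ with two properties. First, $\langle u,v\rangle\le1/4$ for distinct $u,v\in\mathcal C$. Second, every polynomial $f$ of degree at most two satisfies*
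$$\Big|\sum_{u\in\mathcal C:\,f(u)>0}\chi(u)\Big|\le D:=\frac n{20}\,e^{-d/200}.$$

*Proof.* Draw $n=\lfloor e^{(d-1)/64}\rfloor$ independent uniform vectors from $\{\pm(d-1)^{-1/2}\}^{d-1}$. By Hoeffding's inequality, a given pair has inner product above $1/4$ with probability at most $e^{-(d-1)/32}$. There are fewer than $n^2/2$ pairs, so some outcome has the first property. Fix such an outcome.

The polynomials of degree at most two form a vector space of dimension at most $d^2$. Their positivity sets therefore have VC dimension at most $d^2$. By the Sauer–Shelah lemma, they cut out at most $(n+1)^{d^2}$ subsets of $\mathcal C$.

Color $\mathcal C$ uniformly at random. By Hoeffding's inequality, the color sum of a given subset exceeds $2d\sqrt{n\log(n+1)}$ in absolute value with probability at most $2(n+1)^{-2d^2}$. By a union bound, some coloring respects this threshold on all the subsets. The threshold is $n\cdot O(d^{3/2}e^{-d/128})$, which is at most $D$ for large $d$. $\square$

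**The body.** Write $x=(x_0,x')\in\mathbb R\times\mathbb R^{d-1}$. Let $\tau=\sqrt{\omega/8}\le1/4$ and $S=\{u\in\mathcal C:\chi(u)=-1\}$. Put $h=(1,0)$ and $a_u=(\sqrt{1-\tau^2},\tau u)$, and define
$$K=\operatorname{conv}\Big(\{h\}\cup\{a_u:u\in S\}\cup\{x\in\mathbb B:x_0\le1-\omega\}\Big).$$
Then $(1-\omega)\mathbb B\subseteq K\subseteq\mathbb B$. Given $T$ and $R$, set
$$\alpha=\frac{24R}{T\tau^2}\le\frac12,\qquad\theta_u=(\alpha,\alpha\tau u)\in\mathbb B,\qquad Z_0=\Big(\frac d{200\,\alpha\tau}\Big)^2 .$$
Since $R\ge d\sqrt T$, we have $Z_0\le T\tau^2/36$. Let $Z=\sum_t\|x_t'\|^2$ and $A=\{Z\le Z_0\}$. Write $\mathbb P_u$ for the law of the interaction under $\theta_u$.

**If $u\in S$, the agent must leave the hint.** The arm $a_u$ has mean reward
$$\alpha(\sqrt{1-\tau^2}+\tau^2)\ge\alpha(1+\tau^2/3).$$
On $A$, the Cauchy–Schwarz inequality bounds the agent's total mean reward by
$$\alpha(T+\tau\sqrt{TZ_0})\le\alpha T(1+\tau^2/6).$$
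On $A$, the gaps therefore sum to at least $\alpha T\tau^2/6=4R$. Gaps are nonnegative, so
$$\mathbb P_u(A)\le1/4\qquad(u\in S). \tag{12}$$

**If $u\notin S$, leaving the hint is costly.** We claim that $\tau\langle u,x'\rangle\le(1-x_0)/2$ for all $x\in K$. The inequality is affine in $x$, so it suffices to check the points that generate $K$.

- At $h$, both sides vanish.
- At $a_v$ with $v\in S$, the left side is at most $\tau^2/4\le(1-\sqrt{1-\tau^2})/2$.
- If $x\in\mathbb B$ and $x_0\le1-8\tau^2$, then $\tau\le\sqrt{(1-x_0)/8}$ and $\|x'\|\le\sqrt{2(1-x_0)}$. Multiplying these bounds gives the claim.

Using $\|x'\|^2\le2(1-x_0)$ once more, we obtain
$$\langle h-x,\theta_u\rangle\ge\frac\alpha2(1-x_0)\ge\frac\alpha4\|x'\|^2\qquad(x\in K,\ u\in\mathcal C\setminus S). \tag{13}$$
In particular, $h$ is optimal at these parameters.

**The two cases look alike on $A$.** For $w\in\mathbb R^{d-1}$, the likelihood ratio of the parameter $(\alpha,w)$ to the parameter $(\alpha,0)$ is $e^{\ell(w)}$, where
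$$\ell(w)=\sum_t\Big(\langle w,x_t'\rangle(X_t-\alpha x_{t,0})-\tfrac12\langle w,x_t'\rangle^2\Big).$$
This holds for every adaptive randomized agent. For each history, $\ell$ is a polynomial in $w$ of degree at most two.

Let $\mathbb E_*$ denote expectation under $(\alpha,0)$. Put $\sigma^2=\alpha\tau/\sqrt{Z_0}$ and
$$Q=\int e^{\ell(y)}\,\mathcal N(0,\sigma^2I)(dy).$$
By Fubini's theorem, $\mathbb E_*Q=1$. Change the measure of integration to $\mathcal N(w,\sigma^2I)$ and apply Jensen's inequality, as in [12]:
$$\log Q\ge\int\ell(y)\,\mathcal N(w,\sigma^2I)(dy)-\frac{\|w\|^2}{2\sigma^2}=\ell(w)-\frac{\sigma^2Z}2-\frac{\|w\|^2}{2\sigma^2}.$$
On $A$, when $\|w\|=\alpha\tau$, the two subtracted terms total at most $\alpha\tau\sqrt{Z_0}=d/200$. Hence, on $A$,
$$Y:=\max_{u\in\mathcal C}e^{\ell(\alpha\tau u)}\le e^{d/200}Q .$$

For each $\lambda>0$, the set $\{u:e^{\ell(\alpha\tau u)}>\lambda\}$ is defined by a polynomial inequality of degree at most two. Lemma 10 therefore gives
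$$\Big|\sum_u\chi(u)e^{\ell(\alpha\tau u)}\Big|=\Big|\int_0^Y\sum_{u:\,e^{\ell(\alpha\tau u)}>\lambda}\chi(u)\,d\lambda\Big|\le DY .$$
Multiplying by the indicator of $A$ and taking $\mathbb E_*$, we obtain
$$\Big|\sum_u\chi(u)\,\mathbb P_u(A)\Big|\le De^{d/200}=\frac n{20}. \tag{14}$$

**Conclusion.** Lemma 10 with $f=1$ gives $|S|\le21n/40$ and $|\mathcal C\setminus S|\ge19n/40$. By (12) and (14),
$$\sum_{u\in\mathcal C\setminus S}\mathbb P_u(A)\le\frac{|S|}4+\frac n{20}\le\frac{29n}{160}<\frac{|\mathcal C\setminus S|}2 .$$
Some $u\in\mathcal C\setminus S$ therefore has $\mathbb P_u(Z>Z_0)\ge1/2$. By (13), the hint is optimal at $\theta_u$, and the regret there is at least
$$\frac{\alpha Z_0}8=\frac1{192\cdot200^2}\cdot\frac{d^2T}R .\qquad\square$$
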